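\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,paralist,fullpage}
\def\Re{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\qed}{\hfill\ensuremath{\square}\medskip}

\title{Minimal Big-M Free Formulations for the Sparse Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perspective formulation of sparse ridge regression avoids big-M coefficients by spending one second order cone on each of the $p$ features. This work determines how many cones are needed. When $k$ features are to be selected, the minimum is exactly the least $m$ with $\binom{m}{\lfloor m/2\rfloor}\geq\binom pk$, which is of order $k\log(p/k)$ for $k\le p/2$. The lower bound allows cones of any dimension, exponential and power cones, and any number of linear constraints and binary variables. It is attained by a formulation of polynomial size whose continuous relaxation has the same value as the perspective relaxation. Semidefinite constraints behave differently: one linear matrix inequality of order four, or two of order three, replaces all $p$ cones, whereas a single one of order three saves almost nothing. We further characterize the unions of polyhedra that can be modeled with $m$ cones. As a by-product, we obtain a short proof of Fawzi's theorem that the $3\times3$ positive semidefinite cone is not second order cone representable, and extend it to exponential cones.
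\end{abstract}

\noindent\textit{Big-M Free Formulation, Conic Program, Mixed Integer Representability, Ridge Regression}

\section{Introduction}

The subject of this paper is the \textit{sparse ridge regression} problem
\begin{align}
v^*=\min_{\beta}\left\{\frac1n\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2:\ \|\beta\|_0\le k\right\},\tag{F0}\label{F0}
\end{align}
with data $y\in\Re^n$ and $X\in\Re^{n\times p}$, ridge parameter $\lambda>0$, and $1\le k<p$. The usual mixed integer model of \eqref{F0} imposes $|\beta_i|\le M_iz_i$ with binary $z_i$, and so requires bounds $M_i$ in advance. Xie and Deng \cite{XD} study a mixed integer second order conic (MISOC) formulation that is \textit{big-M free}:
\begin{align}
&v^*=\min_{(\beta,\mu,z)\in T}\ \frac1n\|y-X\beta\|_2^2+\lambda\sum_{i\in[p]}\mu_i,\tag{F0-MISOC}\label{MISOC}\\
&T=\Big\{(\beta,\mu,z)\in\Re^p\times\Re_+^p\times\{0,1\}^p:\ \sum_{i\in[p]}z_i\le k,\ \beta_i^2\le\mu_iz_i,\ \forall i\in[p]\Big\}.\notag
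\end{align}
They prove that the continuous relaxation of $T$ is $\conv(T)$. They also prove that the relaxation value, which they call $v_2$, equals that of the convex integer formulation in \cite{BVP}.

The set $T$ models exactly the two sets
\[
D_k=\{\beta\in\Re^p:\|\beta\|_0\le k\},\qquad E_k=\{(\beta,\tau):\beta\in D_k,\ \|\beta\|_2^2\le\tau\},
\]
and it uses $p$ cones to do so. Some nonlinear constraint is unavoidable, because the subspaces that make up $D_k$ have different recession cones \cite{JL}. We ask \textit{how many cones a big-M free formulation needs}. The answer is
\begin{align}
m(p,k):=\min\left\{m:\binom{m}{\lfloor m/2\rfloor}\ge\binom pk\right\}=\log_2\binom pk+\frac12\log_2\log_2\binom pk+O(1).\label{mpk}
\end{align}
For two of the instance sizes tested in \cite{XD}, this gives $m(1000,10)=82$ and $m(5000,30)=266$.

{\it Relevant Literature.}
Big-M models of subset selection are developed in \cite{BKM}. The perspective formulation comes from \cite{CS,FG,GL}, and it was applied to sparse regression in \cite{DCL}; see also \cite{PWE}. Later work has used it within branch and bound \cite{HMS}, strengthened it with semidefinite constraints \cite{WAGK,HNTW}, and designed approximation algorithms from convex relaxations of \eqref{F0} \cite{YL}. These works address strength and speed. We know of no earlier formulation of $D_k$ with fewer than $p$ cones, and of no lower bound larger than one.

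The closest results belong to representability theory. Jeroslow and Lowe \cite{JL} showed that linear constraints and binary variables model exactly the finite unions of polyhedra with a common recession cone. Lubin, Vielma and Zadik \cite{LVZ} removed the condition on recession cones by adding one second order cone for each member of the union, and they proved lower bounds on the number of \textit{integer variables}. Del Pia and Poskin \cite{DP} studied formulations with one convex quadratic inequality. Logarithmic encodings \cite{VN} reduce the number of binary variables in a disjunction, and our labeling of supports is in the same spirit. For convex sets, Fawzi \cite{Faw} proved that the cone $\mathbb S^3_+$ of $3\times3$ positive semidefinite matrices has no second order cone representation. Averkov \cite{Ave} and Saunderson \cite{Sau} generalized his theorem. Their proofs rest on the theorems of Tur\'an and Ramsey, which we do not need.

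{\it Our Approaches and Contributions.}
Once the binary variables are fixed, each cone carries one bit of information about unboundedness, namely whether the feasible set reaches its interior. We show that these bits determine, monotonically, which linear functions are unbounded. The results are as follows.
\begin{enumerate}[(i)]
\item Every big-M free MISOC formulation has at least $m(p,k)$ cones (Theorem~\ref{thm_lower}). The same holds for exponential cones, power cones and strictly convex constraints.
\item There is a formulation of $E_k$ of polynomial size with exactly $m(p,k)$ cones, $p$ binary variables and relaxation value $v_2$ (Theorems~\ref{thm_upper} and~\ref{thm_relax}). If, however, $z_i=0$ must force $\beta_i=0$ already in the relaxation, then the $p$ cones of \eqref{MISOC} are optimal (Theorem~\ref{thm_branch}).
\item One linear matrix inequality (LMI) of order four, or two of order three, together with $O(p)$ linear constraints, models $D_k$ for all $p$ and $k$ (Theorem~\ref{thm_four}). With a single LMI of order three, at least $\log_2\binom pk-1$ cones are still required (Theorem~\ref{thm_three}).
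\item We extend the Jeroslow--Lowe characterization from zero cones to $m$ cones (Theorem~\ref{thm_union}), and Fawzi's theorem to all the constraints in (i) (Proposition~\ref{prop_psd}).
\end{enumerate}

Section~\ref{sec_lower} proves the lower bound. Section~\ref{sec_upper} gives the matching formulation and compares it with \eqref{MISOC}. Section~\ref{sec_sdp} treats semidefinite constraints, Section~\ref{sec_general} contains the generalizations, and Section~\ref{sec_conclusion} concludes.

As for notation, $[p]=\{1,\ldots,p\}$. For $S\subseteq[p]$, $1_S$ is the indicator vector of $S$, and $\Re^S$ is the subspace of vectors supported in $S$. We write $\rec$, $\cone$, $\cl$ and $\inte$ for the recession cone, conic hull, closure and interior. A constraint $\|u\|_2^2\le\mu w$ always includes $\mu,w\ge0$ and counts as one second order cone.

\section{Investigating the Number of Cones in Big-M Free Formulations}\label{sec_lower}

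In this section, we define the formulations under study, compare their slices, and derive the lower bound.

\subsection{Formulations and Elementary Constraints}

Let $K_1,\ldots,K_m$ be closed convex sets, and consider a system with arbitrary real coefficients,
\begin{align}
R=\{\xi:\ A_0\xi+b_0\ge0,\ \ A_j\xi+b_j\in K_j,\ \forall j\in[m]\}.\label{eq_R}
\end{align}
Let $z$ be a subvector of $\xi$ and let $\pi$ be a linear map. These data are a \textit{formulation} of the set $\pi(\{\xi\in R: z\text{ is binary}\})$, and $R$ is its \textit{continuous relaxation}. The numbers of variables and linear constraints are finite but unrestricted. Bounded integer variables are covered through their binary expansions.

By a \textit{big-M free formulation} of \eqref{F0} we mean a formulation of $D_k$, so that no $k$-sparse vector is cut off. Any formulation of $T$, of $E_k$, or of the epigraph of the objective over $D_k$ is one. Models that eliminate $\beta$, or that use the data to bound it, are outside this definition.

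We call $K_j$, and the corresponding constraint, \textit{elementary} if $K_j$ has nonempty interior and meets each of its supporting hyperplanes in a polyhedron. Second order cones of any dimension are elementary, since these intersections are rays or points. So are the epigraphs of finite strictly convex functions. So is every full-dimensional closed convex cone in $\Re^3$, because closed convex cones in a plane are polyhedral. This includes the exponential cone, the power cones and $\mathbb S^2_+$.

\subsection{Comparison of Slices}

A \textit{slice} of $R$ is a nonempty set obtained by fixing the value of a given linear map of $\xi$. Unless stated otherwise, this map is $z$. For a convex set $C\subseteq R$, define its \textit{label}
\[
J(C)=\{j\in[m]:\ A_j\xi+b_j\in\inte K_j\text{ for some }\xi\in C\},
\]
and write $J(\xi)$ for $J(\{\xi\})$. If $\xi$ is in the relative interior of $C$, then $J(\xi)=J(C)$, because any point of $C$ appears with positive weight in a convex combination of points of $C$ equal to $\xi$.

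\begin{Lemma}\label{lem_move}
Suppose that $K_1,\ldots,K_m$ are elementary. Let $C\subseteq R$ be nonempty and convex, and let $P_0\supseteq C$ be a polyhedron. Then there are a polytope $Q$ and, for each $\xi\in C$, a vector $d(\xi)\in\rec P_0$ with $\xi-d(\xi)\in Q$, with the following property. For every $\xi'\in R$ with $J(\xi')\supseteq J(C)$, there is $\epsilon>0$ such that
\[
\xi'+\epsilon\, d(\xi)\in R,\qquad\forall\xi\in C.
\]
\end{Lemma}
\proof
For $j\notin J(C)$, the convex set $A_jC+b_j\subseteq K_j$ misses $\inte K_j$. By separation it lies in a supporting hyperplane of $K_j$, and hence in a polyhedron $F_j\subseteq K_j$. Thus $C$ is contained in the polyhedron
\[
P=\{\xi\in P_0:\ A_0\xi+b_0\ge0,\ \ A_j\xi+b_j\in F_j,\ \forall j\notin J(C)\}.
\]
Write $P=Q+\rec P$ with a polytope $Q$, and decompose each $\xi\in C$ as $\xi=q+d$ with $q\in Q$ and $d=d(\xi)\in\rec P$. Then $d\in\rec P_0$, $A_0d\ge0$, and $A_jd\in\rec F_j\subseteq\rec K_j$ for $j\notin J(C)$. Hence, for every $\epsilon>0$, the point $\xi'+\epsilon d$ satisfies the linear constraints and the constraints $j\notin J(C)$.

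For $j\in J(C)$ we have $A_j\xi'+b_j\in\inte K_j$. Since $Q$ is bounded, there is $\epsilon\in(0,1)$ such that
\[
c_j(q):=\frac{A_j\xi'+b_j-\epsilon(A_jq+b_j)}{1-\epsilon}\in K_j,\qquad\forall q\in Q,\ j\in J(C).
\]
Then $A_j(\xi'+\epsilon d)+b_j=(1-\epsilon)c_j(q)+\epsilon(A_j\xi+b_j)\in K_j$ by convexity.
\qed

\begin{Lemma}\label{lem_mono}
Suppose that $K_1,\ldots,K_m$ are elementary, and let $C,C'$ be slices for the same linear map with $J(C)\subseteq J(C')$. Then
\begin{enumerate}[(i)]
\item every linear function that is bounded above on $C'$ is bounded above on $C$; and
\item $\rec\cl\pi(C)\subseteq\rec\cl\pi(C')$.
\end{enumerate}
\end{Lemma}
\proof
Apply Lemma~\ref{lem_move}, where $P_0$ is the affine subspace that cuts out $C$ and $\xi'$ is in the relative interior of $C'$. The slicing map vanishes at $d(\xi)$, so $\xi'+\epsilon d(\xi)\in C'$. Therefore $\epsilon C\subseteq C'-\xi'+\epsilon Q$, which proves (i). Part (ii) follows, since the recession cone of a closed convex set is the polar of the cone of linear functions bounded above on it \cite[Corollary~14.2.1]{Roc}.
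\qed

Lemma~\ref{lem_mono} is a primal relative of the known fact that polyhedral constraints need no Slater condition in conic duality; see \cite{LMT}.

\subsection{The Lower Bound}

The next lemma holds for arbitrary convex constraints.

\begin{Lemma}\label{lem_slice}
In any formulation of $D_k$, each $S\subseteq[p]$ with $|S|=k$ has a slice $C_S$ such that $\beta\in\Re^S$ throughout $C_S$, and $C_S$ contains points with $\beta=t1_S$ for arbitrarily large $t$.
\end{Lemma}
\proof
There are finitely many binary vectors $z$, so one of them is compatible with $\beta=t1_S$ for infinitely many positive integers $t$. Let $C_S$ be its slice. Suppose that it also contained a point with $\beta'\notin\Re^S$. For small $\epsilon>0$, the feasible vector $(1-\epsilon)t1_S+\epsilon\beta'$ would then have more than $k$ nonzero entries.
\qed

\begin{Theorem}\label{thm_lower}
If $D_k$ has a formulation with $m$ elementary constraints, then $m\ge m(p,k)$.
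\end{Theorem}
\proof
The function $\beta_i$ is bounded above on $C_S$ if and only if $i\notin S$. By Lemma~\ref{lem_mono}, $J(C_S)\subseteq J(C_{S'})$ implies $S\subseteq S'$, and thus $S=S'$. The labels $J(C_S)$ therefore form an antichain of $\binom pk$ subsets of $[m]$. By Sperner's theorem \cite{Spe}, such an antichain has at most $\binom m{\lfloor m/2\rfloor}$ members.
\qed

\section{A Minimal MISOC Formulation and Its Strength}\label{sec_upper}

In this section, we attain the bound of Theorem~\ref{thm_lower}. Throughout, $m=m(p,k)$ and $h=\lfloor m/2\rfloor$. Note that $2\le m\le p$.

\subsection{The Formulation}

The proof of Theorem~\ref{thm_lower} suggests labeling the supports by $h$-subsets of $[m]$. For $k=1$ this can be done directly.

\begin{Example}\rm
Let $p=6$ and $k=1$, and let $J_1,\ldots,J_6$ be the two-element subsets of $[4]$. Impose $\sum_iz_i=1$, $2\tau\ge\sum_j\mu_j$ and
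\[
t_j\ge\sum_{i:\,j\in J_i}|\beta_i|,\qquad t_j^2\le\mu_j\sum_{i:\,j\in J_i}z_i,\qquad\forall j\in[4].
\]
If $z_i=1$, then $t_j=0$ for $j\notin J_i$. Every other feature has such a $j$ in its label, so its coefficient vanishes. The two remaining cones give $\tau\ge\beta_i^2$. Thus four cones model $E_1$.
\end{Example}

For general $k$, listing the supports takes exponential space. Instead, we compute the label by a Boolean circuit, multiply it by a continuous variable inside the cones, and decode the product by a second circuit. Two known tools are used.

First, let $\phi$ be a circuit with NOT and binary AND gates. Given $s\ge0$, assign a variable in $[0,s]$ to every input and every gate. Impose $g=s-g'$ if $g$ is the negation of $g'$, and
\[
g\le g',\qquad g\le g'',\qquad g\ge g'+g''-s
\]
if $g$ is the conjunction of $g'$ and $g''$. This is the standard linear encoding of a circuit \cite{Val}, made homogeneous in $s$. Let $L_\phi$ be the set of triples $(s,\text{input},\text{output})$ that extend to a solution. Induction over the gates gives, for every binary input $w$ and every $s\ge0$,
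\begin{align}
(s,sw,\zeta)\in L_\phi\iff\zeta=s\,\phi(w).\label{eq_circuit}
\end{align}
The rank $\sum_{l}\binom{c_l-1}{l}$ of a set $\{c_1<\cdots<c_k\}$ is a bijection from the $k$-subsets of $[p]$ onto $\{0,\ldots,\binom pk-1\}$, and it and its inverse are computable in polynomial time. Since $\binom mh\ge\binom pk$, we can send each $k$-subset of $[p]$ to the $h$-subset of $[m]$ of equal rank. Hence we can construct, in time polynomial in $p$, circuits $\phi:\{0,1\}^p\to\{0,1\}^m$ and $\psi:\{0,1\}^m\to\{0,1\}^p$ such that $\phi(z)$ has $h$ ones and $\psi(\phi(z))=z$ whenever $z$ has $k$ ones.

Second, let $\Pi$ be the set of $(\beta,u)\in\Re^p\times\Re^k$ such that $u_1\ge\cdots\ge u_k\ge0$ and, for each $l\in[p]$, the sum of the $l$ largest $|\beta_i|$ is at most $u_1+\cdots+u_{\min(l,k)}$.

\begin{Lemma}[see {\cite[Section~2]{KTR}}]\label{lem_major}
The set $\Pi$ has a linear extended formulation of size $O(p^2)$. If $(\beta,u)\in\Pi$, then $\beta$ is a convex combination of vectors obtained from $(u,0)\in\Re^p$ by permutations and sign changes.
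\end{Lemma}

Consider the following system in $z\in\{0,1\}^p$, $\beta,\zeta\in\Re^p$, $w,t,\mu\in\Re^m$, $u,u^1,\ldots,u^m\in\Re^k$ and $\tau\in\Re$:
\begin{subequations}\label{eq_min}
\begin{align}
&\sum_{i\in[p]}z_i=k,\qquad(1,z,w)\in L_\phi,\qquad\sum_{j\in[m]}w_j=h,\label{eq_min_a}\\
&\|u^j\|_2^2\le\mu_jw_j,\qquad t_j=u^j_1,\qquad\forall j\in[m],\label{eq_min_b}\\
&\sum_{j\in[m]}u^j=hu,\qquad\sum_{j\in[m]}\mu_j\le h\tau,\qquad(\beta,u)\in\Pi,\label{eq_min_c}\\
&(u_1,t,\zeta)\in L_\psi,\qquad-\zeta\le\beta\le\zeta.\label{eq_min_d}
\end{align}
\end{subequations}

\begin{Theorem}\label{thm_upper}
System \eqref{eq_min} is a formulation of $E_k$. It has $m(p,k)$ second order cones and $p$ binary variables, and it can be constructed in time polynomial in $p$.
\end{Theorem}
\proof
The size is clear from the construction. We verify correctness in three steps.
\begin{enumerate}[(1)]
\item Let $(\beta,\tau)\in E_k$. Choose a $k$-set $S$ with $\beta\in\Re^S$, and let $u$ list the values $|\beta_i|$, $i\in S$, in nonincreasing order. Set $z=1_S$, $w=\phi(z)$, $u^j=w_ju$, $\mu_j=w_j\tau$, $t=u_1w$ and $\zeta=u_1z$. By \eqref{eq_circuit}, all constraints hold.

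\item Take any solution of \eqref{eq_min}, with $z$ binary or not. By the Cauchy--Schwarz inequality,
\[
h\|u\|_2\le\sum_{j}\sqrt{\mu_jw_j}\le\Big(\sum_j\mu_j\Big)^{1/2}\Big(\sum_jw_j\Big)^{1/2}\le h\sqrt\tau.
\]
By Lemma~\ref{lem_major}, $\beta$ is a convex combination of $k$-sparse vectors of squared norm at most $\tau$. Hence $(\beta,\tau)\in\conv(E_k)$, and in particular $\|\beta\|_2^2\le\tau$.

\item Now let $z$ be binary. Then $w=\phi(z)$ is binary with $h$ ones, and \eqref{eq_min_b} gives $t_j=0$ whenever $w_j=0$. The other $h$ entries of $t$ are at most $u_1$ by \eqref{eq_min_d}, and their sum is $hu_1$ by \eqref{eq_min_c}. Thus $t=u_1w$. By \eqref{eq_circuit}, $\zeta=u_1\psi(w)=u_1z$, so $\beta\in D_k$.\qed
\end{enumerate}

In effect, \eqref{eq_min} imposes $|\beta_i|\le u_1z_i$, where the ``big-M'' $u_1$ is itself a variable. The cones can only switch entries of $t$ off, and it is the constant weight of $w$ that forces the other entries to be on. Berkowitz \cite{Ber} used constant weight in a similar way to simulate negations in monotone circuits.

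\subsection{Comparisons with the Perspective Formulation}

The reduction in the number of cones does not weaken the relaxation bound.

\begin{Theorem}\label{thm_relax}
The continuous relaxation of \eqref{eq_min} projects onto $\conv(E_k)$. For all $X$, $y$ and $\lambda$, the minimum of $\frac1n\|y-X\beta\|_2^2+\lambda\tau$ over it equals $v_2$.
\end{Theorem}
\proof
The projection is convex and contains $E_k$. It lies in $\conv(E_k)$ by step (2) above. Next, the linear map $(\beta,\mu,z)\mapsto(\beta,\sum_i\mu_i)$ sends $T$ onto $E_k$, and hence $\conv(T)$ onto $\conv(E_k)$. The continuous relaxation of $T$ is $\conv(T)$ by \cite[Proposition~3]{XD}. So both relaxations minimize the same function over $\conv(E_k)$.
\qed

Formulation \eqref{MISOC} has a further property that is useful in branch and bound: setting $z_i=0$ removes feature $i$ even when the other entries of $z$ are fractional. This property is what requires $p$ cones.

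\begin{Theorem}\label{thm_branch}
Let $R$ be a system with $m$ elementary constraints whose variables include $\beta,z\in\Re^p$, and on which $z_i=0$ implies $\beta_i=0$. Suppose that $(\beta,1_S)$ extends to a point of $R$ for all $\beta\in\Re^S$, either
\begin{enumerate}[(i)]
\item whenever $|S|\le k$; or
\item whenever $|S|=k$, where $k\le p/2$.
\end{enumerate}
Then $m\ge p$. In particular, $\conv(T)$ cannot be represented with fewer than $p$ elementary constraints.
\end{Theorem}
\proof
For $|S|\ge k$, consider the slice $z=(k/|S|)1_S$. By averaging points that correspond to the $k$-subsets of $S$, we see that it is nonempty and that $\beta_i$ is unbounded above on it for every $i\in S$. For $i\notin S$, we have $\beta_i=0$ on it. In case (i), the slice $z=1_S$ has the same properties when $|S|<k$. By Lemma~\ref{lem_mono}, all these slices have distinct labels. There are $2^p$ of them in case (i), and $\sum_{s\ge k}\binom ps>2^{p-1}$ in case (ii). In both cases $2^m>2^{p-1}$.
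\qed

\section{Semidefinite Formulations of Constant Order and Their Limits}\label{sec_sdp}

The cone $\mathbb S^3_+$ is not elementary, so Theorem~\ref{thm_lower} does not cover LMIs of order three or more. In this section, we determine which fixed collections of LMIs can model $D_k$ for all $p$ and $k$.

\subsection{One Matrix Inequality of Order Four}

We encode all of $z$ in a single $2\times2$ matrix of rank one. Let $G$ be the polyhedral cone of vectors $(s,g)=(s,g_0,\ldots,g_p)$ such that $s\ge0$, $g_p=s/2$ and
\[
\ell_i(s,g):=g_{i-1}-\frac{g_i}2\ge0,\qquad r_i(s,g):=s-g_{i-1}-\frac{g_i}2\ge0,\qquad\forall i\in[p].
\]
Its section $s=1$ is a Klee--Minty cube \cite{KM}. Define the linear map
\[
H(s,g)=\begin{pmatrix}s&g_0\\ g_0&\ g_0-\sum_{i\in[p]}4^{-i}g_i-4^{-p-1}s\end{pmatrix}.
\]
The next identity is a form of the sawtooth expansion of $x^2$ \cite{Yar}, which is used in \cite{BHH} to approximate bounded quadratic terms.

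\begin{Lemma}\label{lem_det}
On $G$, we have $\det H(s,g)=\sum_{i\in[p]}4^{1-i}\,\ell_i(s,g)\,r_i(s,g)$.
\end{Lemma}
\proof
Let $f_i=g_i(s-g_i)$. Expanding the product gives $\ell_ir_i=f_{i-1}-f_i/4-sg_i/4$. The weighted sum therefore telescopes to $f_0-4^{-p}f_p-s\sum_i4^{-i}g_i$. Since $f_0=sg_0-g_0^2$ and $f_p=s^2/4$, this is $\det H(s,g)$.
\qed

Consider the following system, where $z\in\{0,1\}^p$:
\begin{subequations}\label{eq_sdp}
\begin{align}
&(1,g)\in G,\qquad\ell_i(1,g)\le z_i,\qquad r_i(1,g)\le1-z_i,\qquad\forall i\in[p],\label{eq_sdp_a}\\
&(s,g')\in G,\qquad|\beta_i|\le\ell_i(s,g'),\qquad\forall i\in[p],\label{eq_sdp_b}\\
&\begin{pmatrix}H(1,g)&H(s,g')\\ H(s,g')&\mu I_2\end{pmatrix}\succeq0.\label{eq_sdp_c}
\end{align}
\end{subequations}
Constraint \eqref{eq_sdp_c} is a matrix version of the perspective constraint $\beta^2\le\mu z$, of the kind used for low rank optimization in \cite{BCP}.

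\begin{Theorem}\label{thm_four}
System \eqref{eq_sdp} is a formulation of
\[
\{(\beta,z)\in\Re^p\times\{0,1\}^p:\ \beta_i(1-z_i)=0,\ \forall i\in[p]\}
\]
with $O(p)$ variables and linear constraints and one LMI of order four. It remains one if only the principal submatrices of \eqref{eq_sdp_c} on $\{1,2,3\}$ and $\{1,2,4\}$ are required to be positive semidefinite.
\end{Theorem}
\proof
Fix a binary $z$. The proof has three steps.
\begin{enumerate}[(1)]
\item Constraint \eqref{eq_sdp_a} forces $g_p=1/2$, $g_{i-1}=g_i/2$ if $z_i=0$, and $g_{i-1}=1-g_i/2$ if $z_i=1$. By downward induction, all $g_i$ lie in $(0,1)$. Thus $\ell_i+r_i=1-g_i\in(0,1)$. So this $g$ does satisfy \eqref{eq_sdp_a}, and $\ell_i(1,g)>0$ exactly when $z_i=1$. By Lemma~\ref{lem_det}, $\det H(1,g)=0$, that is, $H(1,g)=vv^\top$ with $v=(1,g_0)^\top$.

\item Suppose that the remaining constraints hold, in either version. Let $\omega=(-g_0,1)^\top$, so that $\omega^\top H(1,g)\omega=0$. If the quadratic form of a positive semidefinite matrix vanishes at a vector, that vector is in its kernel. Applying this to $(\omega,0)$ and the two submatrices gives
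\begin{align}
H(s,g')\,\omega=0.\label{eq_kernel}
\end{align}
Hence $g_0'=sg_0$ and $\det H(s,g')=0$. By Lemma~\ref{lem_det}, $\ell_i(s,g')r_i(s,g')=0$ for every $i$, which on $G$ means
\[
g_i'=2\min\{g_{i-1}',\,s-g_{i-1}'\},\qquad\forall i\in[p].
\]
The vector $sg$ satisfies the same recursion with the same initial value, so $g'=sg$. Therefore $|\beta_i|\le s\,\ell_i(1,g)=0$ whenever $z_i=0$.

\item Conversely, suppose that $\beta_i=0$ whenever $z_i=0$. For large $s$, the choice $g'=sg$ satisfies \eqref{eq_sdp_b}. With $\mu=s^2\|v\|_2^2$, the matrix in \eqref{eq_sdp_c} dominates the outer product of $(v,sv)$ with itself, and so is positive semidefinite.\qed
\end{enumerate}

Three remarks on Theorem~\ref{thm_four} are in order.
\begin{enumerate}[(i)]
\item Adding $\sum_iz_i\le k$ gives a formulation of $D_k$. Adding also $(\beta,u)\in\Pi$ and the single cone $\|u\|_2^2\le\tau$ gives a formulation of $E_k$. Its relaxation value is $v_2$, by the argument of Theorem~\ref{thm_relax}.
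\item Any $p$ implications ``$z_i=0\Rightarrow a_i^\top x\le c_i$'' with unbounded $x$ are modeled by \eqref{eq_sdp} and $a_i^\top x-c_i\le\beta_i$. Thus one LMI of order four replaces the big-M coefficients of all the linear indicator constraints in a model.
\item The powers of $4$ can be generated by Horner's rule with $p$ more variables. All coefficients then come from a fixed finite set.
\end{enumerate}

\subsection{One Matrix Inequality of Order Three}

We now show that the orders in Theorem~\ref{thm_four} cannot be lowered.

\begin{Theorem}\label{thm_three}
If $D_k$ has a formulation with $m$ elementary constraints and one LMI of order three, then $\binom pk\le2^{m+1}$.
\end{Theorem}
\proof
Write the LMI as $W(\xi)=W_0+\Lambda(\xi)\succeq0$, where $\Lambda$ is linear. In this proof, $R$ denotes the system without the LMI, and labels refer to the $m$ elementary constraints. The slices $C_S$ of Lemma~\ref{lem_slice} are taken in the full formulation, so they are convex subsets of $R$. It suffices to show that no three of them have the same label.

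Suppose that $C_1,C_2,C_3$ have the same label and belong to distinct supports $S_1,S_2,S_3$. For $a\in[3]$, choose $\xi_a$ in the relative interior of $C_a$, and let $W_a=W(\xi_a)$. Then $J(\xi_a)=J(C_a)$, and $\ker W_a\subseteq\ker W(\xi)$ for all $\xi\in C_a$. We reach a contradiction in four steps.
\begin{enumerate}[(1)]
\item \textit{Directions.} Apply Lemma~\ref{lem_move} to $C_a$. Define $P_0$ by $\tr W(\xi)\ge0$ and by valid two-sided bounds on a basis of the space of linear functions bounded on $C_a$. Call the resulting vectors $d(\xi)$ the directions of $C_a$. Every direction $d$ has the following properties:
\begin{itemize}
\item $\tr\Lambda(d)\ge0$;
\item each linear function bounded on $C_a$, in particular each $z_i$, vanishes at $d$;
\item $\xi_b+\epsilon d\in R$ for all $b\in[3]$ and all small $\epsilon>0$.
\end{itemize}
Since $\xi-d(\xi)$ is bounded, Lemma~\ref{lem_slice} provides a direction $d_a$ whose $\beta$-part is positive on $S_a$ and zero elsewhere. Put $\Delta_a=\Lambda(d_a)$. For $\omega\in\ker W_a$, the map $\xi\mapsto\Lambda(\xi)\omega$ is constant on $C_a$, so $\Delta_a$ vanishes on $\ker W_a$.

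\item \textit{An obstruction.} Fix $b\in[3]$, and let $d=\sum_{a\ne b}c_ad_a$ with $c_a\ge0$ not both zero. We claim that
\begin{align}
\Lambda(d)\text{ is not positive semidefinite and does not vanish on }\ker W_b.\label{eq_obstruct}
\end{align}
Otherwise $W_b+\epsilon\Lambda(d)\succeq0$ for small $\epsilon>0$. By step (1) and the convexity of $R$, we then have $\xi_b+\epsilon d\in C_b$ for small $\epsilon$. This point has $\beta_i>0$ for some $i\notin S_b$, contrary to Lemma~\ref{lem_slice}.

By \eqref{eq_obstruct}, no $W_b$ is nonsingular. If some $W_a$ had rank at most one, then $\Delta_a$ would have rank at most one and nonnegative trace. It would thus be positive semidefinite, again contrary to \eqref{eq_obstruct}. Hence each $\ker W_a$ is spanned by a unit vector $\omega_a$, and
\begin{align}
\Delta_a\omega_a=0,\qquad\Delta_a\omega_b\ne0\quad\text{for }b\ne a.\label{eq_delta}
\end{align}

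\item \textit{A bounded block.} We claim that $\omega_b^\top W(\xi)\omega_b$ is bounded on $C_a$ for all $a,b$. It is nonnegative there. If it were unbounded, some direction $d$ of $C_a$ would have $\omega_b^\top\Lambda(d)\omega_b>0$. The matrix $W_b$ is positive definite on $\omega_b^\perp$, and the corresponding Schur complement of $W_b+\epsilon\Lambda(d)$ is $\epsilon\,\omega_b^\top\Lambda(d)\omega_b-O(\epsilon^2)$. For small $\epsilon$, the point $\xi_b+\epsilon d$ would then lie in $C_b$ and have a nonsingular matrix, which is impossible.

Let $V$ be the span of $\omega_1,\omega_2,\omega_3$. As $W(\xi)\succeq0$ on $C_a$, the Cauchy--Schwarz inequality shows that every $\omega_b^\top W(\xi)\omega_{b'}$ is bounded on $C_a$. By step (1), $\Delta_a$ maps $V$ into $V^\perp$.

\item \textit{A linear dependence.} By \eqref{eq_delta}, $V^\perp\ne\{0\}$ and no two $\omega_a$ are parallel. So $\dim V=2$ and $\dim V^\perp=1$. The restrictions of $\Delta_1,\Delta_2,\Delta_3$ to $V$ thus lie in a two-dimensional space, and they are pairwise linearly independent by \eqref{eq_delta}. Hence $\sum_ac_a\Delta_a$ vanishes on $V$ for some nonzero $c_1,c_2,c_3$. Two of these have the same sign, so we may assume $c_1,c_2>0$. Then
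\[
(c_1\Delta_1+c_2\Delta_2)\omega_3=-c_3\Delta_3\omega_3=0,
\]
which contradicts \eqref{eq_obstruct} for $b=3$.\qed
\end{enumerate}

LMIs of order at most two are elementary. Consequently, a fixed finite list of LMI orders suffices to model $D_k$ for all $p$ and $k$ if and only if it contains an order of at least four, or contains the order three at least twice.

\section{Generalizations and the Role of Bounded Integer Variables}\label{sec_general}

In this section, we apply Lemma~\ref{lem_mono} beyond sparse regression. We then show that our lower bounds require the integer variables to be bounded.

\subsection{Generalization to Unions of Polyhedra}

We use a theorem of Hoffman \cite{Hof}: if a polytope is the union of finitely many closed convex sets $B_l$, then it is the union of (possibly empty) polytopes $Q_l\subseteq B_l$. The same then holds for a polyhedron $P=\bigcup_lB_l$, with polyhedra in place of the $Q_l$. To see this, intersect $\cl\cone(P\times\{1\})=\bigcup_l\cl\cone(B_l\times\{1\})$ with a cube centered at the origin, apply the theorem, and take the polyhedra $\{x:(x,1)\in\cone Q_l\}$.

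\begin{Theorem}\label{thm_union}
For a nonempty finite union of polyhedra $U$ and an integer $m\ge0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $U$ has a formulation with $m$ elementary constraints;
\item $U$ is a finite union of nonempty polyhedra $P_l$ that admit labels $J_l\subseteq[m]$ such that $J_l\subseteq J_{l'}$ implies $\rec P_l\subseteq\rec P_{l'}$;
\item $U$ has a formulation with $m$ three-dimensional second order cones.
\end{enumerate}
\end{Theorem}
\proof
Clearly (iii) implies (i). Assume (i). Since $U$ is closed, it is the union of the finitely many sets $\cl\pi(C)$, where $C$ ranges over the slices with binary $z$. Apply Hoffman's theorem to each polyhedron of $U$ and its intersections with these sets. This writes $U$ as a finite union of nonempty polyhedra $P_l'\subseteq\cl\pi(C_l)$, for suitable slices $C_l$. Put $J_l=J(C_l)$ and
\[
P_l=P_l'+\sum_{l':\,J_{l'}\subseteq J_l}\rec P_{l'}'.
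\]
By Lemma~\ref{lem_mono}(ii), each cone in the sum lies in $\rec\cl\pi(C_l)$. Hence $P_l'\subseteq P_l\subseteq U$. The recession cone of $P_l$ is the sum of these cones, which grows with $J_l$. This proves (ii).

Assume (ii), and write $P_l=\conv(V_l)+\cone(Y_l)$ with finite sets $V_l,Y_l$. With binary $z$ and $\alpha,\gamma\ge0$, impose
\begin{align*}
&x=\sum_l\Big(\sum_{v\in V_l}\alpha_{lv}v+\sum_{r\in Y_l}\gamma_{lr}r\Big),\qquad\sum_lz_l=1,\qquad\sum_{v\in V_l}\alpha_{lv}=z_l,\ \ \forall l,\\
&\Big(\sum_{l:\,j\in J_l}\sum_{r\in Y_l}\gamma_{lr}\Big)^2\le\mu\sum_{l:\,j\in J_l}z_l,\qquad\forall j\in[m].
\end{align*}
If $z_l=1$, the cones can be satisfied exactly when $\gamma_{l'r}=0$ for all $l'$ with $J_{l'}\not\subseteq J_l$. So $x$ ranges over $\conv(V_l)+\sum_{l':J_{l'}\subseteq J_l}\rec P_{l'}=P_l$. This proves (iii).
\qed

For $m=0$, this is the characterization in \cite{JL}. In general, suppose that the members of a union have $N$ distinct recession cones. Labeling these by an antichain shows that $m$ cones suffice as soon as $\binom m{\lfloor m/2\rfloor}\ge N$, compared with one cone per member in \cite{LVZ}. This is sharp for the union of the $N$ coordinate axes, by Theorem~\ref{thm_lower}.

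\subsection{Application to the Positive Semidefinite Cone}

\begin{Proposition}\label{prop_psd}
The cone $\mathbb S^3_+$ is not a linear image of any system \eqref{eq_R} with elementary constraints.
\end{Proposition}
\proof
Suppose that it is. For $c\in\Re$, let $C_c$ be the slice on which the leading $2\times2$ block of the image $W$ equals $(1,c)^\top(1,c)$. On $C_c$, the pair $(W_{13},W_{23})$ ranges over the whole line spanned by $(1,c)$. So $W_{23}-cW_{13}$ vanishes on $C_c$, and it is unbounded above on $C_{c'}$ for $c'\ne c$. By Lemma~\ref{lem_mono}, the infinitely many slices $C_c$ have distinct labels in $2^{[m]}$, a contradiction.
\qed

For second order cones this is Fawzi's theorem \cite{Faw}. Saunderson \cite{Sau} extended it to cones whose nonzero proper faces are rays. For general three-dimensional cones, such as the exponential cone, his theorem excludes $\mathbb S^4_+$. Proposition~\ref{prop_psd} lowers the order to three, which is best possible.

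\subsection{Unbounded Integer Variables}

\begin{Proposition}
If six unbounded integer variables are allowed, then $D_k$ can be modeled with rational coefficients and six second order cones, for all $p$ and $k$.
\end{Proposition}
\proof
Keep \eqref{eq_sdp_a}, \eqref{eq_sdp_b} and $\sum_iz_i\le k$. Add a vector $(\theta,g'')\in G$ with $\theta\le1$, $\ell_i(\theta,g'')\le z_i$ and $r_i(\theta,g'')\le1-z_i$. For binary $z$, these conditions say exactly that $\theta\in[0,1]$ and $g''=\theta g$. In place of \eqref{eq_sdp_c}, require the two symmetric matrices
\[
H(s,g')\qquad\text{and}\qquad\sqrt2\,H(s,g')-H(\theta,g'')
\]
to be integral. As in \cite{LVZ}, the relation $x'=\sqrt2x\ge0$ is expressed by the two cones $\|(x,x)\|_2\le x'$ and $\|(x',x')\|_2\le2x$. We use it for the three entries of $H(s,g')$.

The vector $\omega=(-g_0,1)^\top$ is rational and $H(\theta,g'')\omega=0$. Hence both $H(s,g')\omega$ and $\sqrt2H(s,g')\omega$ are rational, which gives \eqref{eq_kernel}. The proof of Theorem~\ref{thm_four} then shows that $\beta\in D_k$.

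Conversely, $H(1,g)$ has positive rational entries, so $NH(1,g)$ is integral for some positive integer $N$. For infinitely many positive integers $\nu$, the fractional part $\delta$ of $\sqrt2\nu$ is at most $1/N$. The choice $s=\nu N$, $g'=sg$ and $\theta=N\delta$ satisfies the new constraints. Thus $s$ can be arbitrarily large, and every $\beta\in D_k$ is feasible.
\qed

\section{Conclusion}\label{sec_conclusion}

A big-M free formulation of sparse ridge regression needs exactly $m(p,k)$ second order cones, and this number is compatible with polynomial size and with the perspective bound. The remaining cones of \eqref{MISOC} pay for its response to branching on a single feature. With semidefinite constraints, the dependence on $p$ and $k$ disappears at one LMI of order four or two of order three, and not earlier.

These results concern exact representability, and we make no claim about running times. Formulation \eqref{eq_min} contains Boolean circuits, and \eqref{eq_sdp} involves quantities as small as $4^{-p}$. It would be interesting to know whether $m(p,k)$ cones can be attained with only $O(p)$ linear constraints.

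\end{document}
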